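# Minimax Wavelet Estimation of Copula Densities for Polynomially Mixing Time Series with Unknown Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax $L_1$ rate for the copula density of a time series in dimension $d\ge2$. The $T$ observations have a common law with unknown continuous margins, and their strong mixing coefficients are $O(k^{-a})$ for some $a>0$, however small. On a Nikolskii class of smoothness $s_1,\dots,s_d$, the rate is the larger of $T^{-1/(\gamma+\sum 1/s_i)}$ and $T^{-\min s_i/\gamma}$, where $\gamma=\max(2,1+1/a)$. The second term is the price of not knowing the margins. The rate is exact up to constants, except when $a=1$ or the two terms coincide, where it is exact up to $T^{o(1)}$. It is attained by one rank-based wavelet estimator, which is itself a copula density and needs only an upper bound on the $s_i$ and a positive lower bound on $a$. If $a<1$ and only pairs of observations are assumed to mix, the rate is polynomially slower and such adaptation is impossible.

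KEYWORDS: adaptation, copula density, minimax rate, ranks, strong mixing, wavelet

## 1 Introduction

A copula describes the dependence among the components of a random vector, apart from their marginal laws. In financial applications the vector is observed over time, its margins are unknown, and serial dependence may persist over long lags. The basic question is how accurately the copula can be recovered from such data. We measure accuracy by the $L_1$ distance between copula densities. This controls the probabilities of all events, and it allows the unbounded densities common in practice.

Morettin, Toloi, Chiann and de Miranda (2011), abbreviated MTCM below, introduced tensor-product wavelet estimators of copulas for time series. They replaced stationarity by time invariance of the marginal law, and studied consistency under conditions on pairs of observations. Their resolution was chosen by a rule of thumb. They asked for risk rates of nonlinear estimators, for shape-preserving estimators, and for the relation between their conditions and other forms of asymptotic independence.

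We address these questions for copula densities in Nikolskii classes, with a time-invariant marginal law, continuous margins and mixing coefficients $O(k^{-a})$. There are three conclusions. The rates in them are exact outside the boundary cases excluded by Assumption 4 below.

1. We determine the minimax rate, with known and with unknown margins, including the non-summable range $a<1$. Ranks can lose a power of $T$, and then so does every estimator. For $d=2$ and equal smoothness $s$ in both directions, this happens exactly when $s<(1-a)/(1+a)$.
2. One estimator attains the rate for every smoothness below the order of the wavelet and every $a$ above an arbitrary $a_0>0$. It does not estimate mixing coefficients. It measures its noise by comparing the beginning of the series with the end.
3. For $a<1$, conditions on pairs carry less information than strong mixing. Under them the series is worth $T^a$ independent observations, and adaptation fails.

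Section 2 gives the background and Section 3 discusses earlier work. The estimators are defined in Section 4 and their properties stated in Section 5. Section 6 gives an example and Section 7 some closing remarks. All proofs are in the Appendix.

## 2 Background

### 2.1 Copulas and mixing

Let $\mathbf X_t=(X_{1t},\dots,X_{dt})$, $d\ge2$, have continuous margins $F_1,\dots,F_d$. Its copula is the law $P$ of $\mathbf U_t=(F_1(X_{1t}),\dots,F_d(X_{dt}))$, and we write $c$ for the density of $P$. Almost surely the $\mathbf X_t$ and the $\mathbf U_t$ have the same coordinatewise ranks, ties included.

The strong mixing coefficient $\alpha(k)$ is the supremum of $|\Pr(G\cap G')-\Pr(G)\Pr(G')|$ over all $t$, all $G\in\sigma(\mathbf X_l,\,l\le t)$ and all $G'\in\sigma(\mathbf X_l,\,l\ge t+k)$. The two-point coefficient $\alpha_2(k)$ is defined in the same way with $G\in\sigma(\mathbf X_t)$ and $G'\in\sigma(\mathbf X_{t+k})$.

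MTCM work with $q_{t,l}$, the joint density of $(\mathbf X_t,\mathbf X_l)$ minus the product of their densities. When it exists, $\alpha_2(k)\le\sup_t\|q_{t,t+k}\|_1$.

### 2.2 Wavelets

We use the wavelets on $[0,1]$ of Cohen et al. (1993), of order $N\ge3$. For $j\ge j_0$ their approximation spaces are nested and contain the polynomials of degree less than $N$. They have orthonormal bases $2^{j/2}\phi_{j,k}$, $1\le k\le2^j$. In this normalization $|\phi_{j,k}|\lesssim1$ and $|\phi_{j,k}'|\lesssim2^j$, and $\phi_{j,k}$ vanishes outside an interval $I_{j,k}$ of length $\lesssim2^{-j}$ containing $k2^{-j}$.

For $J=(J_1,\dots,J_d)$ put
$$K=K_J=2^{J_1+\dots+J_d},\qquad h=h_J=\min_i2^{-J_i}.$$
Let $\phi_{J,\mathbf k}$ and $I_{J,\mathbf k}$ be the products of the univariate functions and intervals. The projection of a signed measure $\nu$, or of its density, is
$$Q_J\nu=K\sum_{\mathbf k}\nu(\phi_{J,\mathbf k})\phi_{J,\mathbf k},\qquad\text{where }\nu(g)=\int g\,d\nu .$$
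Thus $\|Q_J\nu\|_1\lesssim\sum_{\mathbf k}|\nu(\phi_{J,\mathbf k})|$, $\int g\,Q_J\nu=\nu(Q_Jg)$ and $Q_JQ_{J'}=Q_{J\wedge J'}$. If $|g|\le1$, then $|Q_Jg|\lesssim1$ and the partial derivatives of $Q_Jg$ are $\lesssim1/h$ in absolute value.

### 2.3 Smoothness classes

Let $0<s_i<N$ and $R_0>0$. The Nikolskii class $\mathcal N(\mathbf s,R_0)$ consists of the copula densities with $\|\nabla^N_{i,x}c\|_1\le R_0x^{s_i}$ for all $i$ and $x>0$. Here $\nabla^N_{i,x}$ is the $N$th difference of step $x$ in coordinate $i$, integrated where it is defined. Put
$$S=\sum_i1/s_i,\qquad s_*=\min_is_i .$$
The inequalities of Whitney and Marchaud (DeVore and Lorentz, 1993), applied in each coordinate, give the standard bounds
$$\|Q_Jc-c\|_1\lesssim\sum_i2^{-J_is_i},\qquad \|\nabla^1_{i,x}c\|_1\lesssim x^\vartheta\quad\text{if }0<\vartheta\le s_*,\ \vartheta<1. \tag{1}$$

## 3 Estimation for i.i.d. and time series data

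### 3.1 Independent data

Genest et al. (2009) introduced the linear rank-based wavelet estimator of a copula density. Autin et al. (2010) added thresholding and obtained adaptive $L_2$ rates for bounded densities. Under their conditions, ranks give essentially the rates available with known margins.

### 3.2 Time series data

Fermanian and Scaillet (2003) and MTCM estimate the copula distribution function. For ordinary densities, where no margins have to be removed, summable mixing coefficients give the i.i.d. variance; see Viennet (1997) and Rio (2017, ch. 1).

Adaptive density estimators were obtained under absolute regularity by Lerasle (2009) and Asin and Johannes (2016). Under strong mixing, the oracle inequality of Ammous et al. (2023) has a parametric remainder when $a>3+2d$, or $a>5$ for a variant.

For non-summable coefficients, Dedecker and Merlevède (2017) obtain the univariate rate $T^{-as/(2s+1)}$ under a weak form of absolute regularity. Deb and Mukherjee (2024) find the exponent $1+1/a$ for empirical processes of absolutely regular sequences. Their coupling method is not available under strong mixing. We know of no published minimax result for copula densities under non-summable mixing.

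## 4 Wavelet estimators

The following is assumed throughout.

**Assumption 1.** *All the $\mathbf X_t$ have the same law, with continuous margins and a copula density $c\in\mathcal N(\mathbf s,R_0)$.*

We require neither stationarity nor boundedness of $c$.

**Fixed resolution.** Let $\mu$ be the empirical measure of $\mathbf U_1,\dots,\mathbf U_T$. Let $\Lambda(\mathbf u)=(\Lambda_1(u_1),\dots,\Lambda_d(u_d))$ consist of its marginal distribution functions, and write $\Lambda\mu$ for the image of $\mu$ under $\Lambda$. This is the empirical measure of the normalized ranks, and $Q_J\Lambda\mu$ is the linear estimator of Genest et al. (2009).

For $g\in L_1$, let $\mathcal Pg$ be a copula density whose distance to $g$ is within $1/T$ of the infimum. It can be chosen measurably from a countable dense set. Then
$$\|\mathcal Pg-c\|_1\le2\|g-c\|_1+1/T. \tag{2}$$
Our first estimator is $\hat c_J=\mathcal PQ_J\Lambda\mu$.

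**Data-driven resolution.** Let $\mu'$ and $\mu''$ be the empirical measures of the first and the last $\lfloor T/3\rfloor$ of the $\mathbf U_t$, with marginal maps $\Lambda'$ and $\Lambda''$. Put
$$\tilde c_J=Q_J\Lambda'\mu',\qquad D_J=\|Q_J\Lambda'(\mu'-\mu'')\|_1 .$$
The discrepancy $D_J$ is our main estimate of the noise. A cruder estimate covers the effect of ranking.

A *rectangle* is a product of intervals, possibly degenerate. Let $V_q(\nu)$ be the supremum of $(\sum_k|\nu(R_k)|^q)^{1/q}$ over finite families of disjoint rectangles. With $L=\lceil\log_2T\rceil$ and $\eta=2^{-\lceil\sqrt L\rceil}$, define
$$B_M=L^{d+2}\Big\{\inf_{1\le q\le2}M^{1-1/q}V_q(\mu'-\mu'')+M/T\Big\}.$$

Fix $a_0\in(0,1)$ and set $\kappa=8N/a_0$. Resolutions range over the vectors $J$ with $J_i\ge j_0$ and $K_J\le T$, ordered coordinatewise. Let
$$\hat e_J=\begin{cases}\kappa D_J+B_{1/h}+\eta B_{K/\eta},&\text{if }B_1\le\eta h,\\ B_K,&\text{otherwise,}\end{cases}\qquad \hat\sigma_J=\max_{J'\le J}\hat e_{J'} .$$
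Following the comparison scheme of Goldenshluger and Lepski (2011), let $\hat J$ minimize
$$\operatorname{crit}(J)=\max_{J'}\big(\|\tilde c_{J'}-\tilde c_{J'\wedge J}\|_1-2\hat\sigma_{J'}\big)_++2\hat\sigma_J .$$
The final estimator is $\hat c=\mathcal P\tilde c_{\hat J}$. Every quantity in its definition is a function of the ranks of $\mathbf X_1,\dots,\mathbf X_T$.

## 5 Properties of the estimators

Let $A,a>0$ and $\gamma=\max(2,1+1/a)$.

**Assumption 2:** $\alpha(k)\le Ak^{-a}$ *for all* $k\ge1$.

**Assumption 3:** $\alpha_2(k)\le Ak^{-a}$ *for all* $k\ge1$.

**Assumption 4:** $a\ne1$ *and* $s_*\ne\gamma/(\gamma+S)$.

Define
$$\rho_T=T^{-1/(\gamma+S)},\qquad \varepsilon_T=\max\{\rho_T,\ T^{-s_*/\gamma}\}.$$
The risk of an estimator is its expected $L_1$ distance to $c$. All statements are for large $T$. Implied constants depend only on $d,\mathbf s,R_0,a,A,a_0$ and the wavelet.

The first two theorems identify the minimax rates.

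**Theorem 1.** *Under Assumptions 1, 2 and 4, if $2^{-J_i}\asymp\varepsilon_T^{1/s_i}$, then $E\|\hat c_J-c\|_1\lesssim\varepsilon_T$. If the margins are known and $2^{-J_i}\asymp\rho_T^{1/s_i}$, then $\mathcal PQ_J\mu$ has risk $\lesssim\rho_T$.*

**Theorem 2.** *For every $a>0$, every estimator has maximal risk $\gtrsim\varepsilon_T$ over the processes satisfying Assumptions 1 and 2. If the margins are known, the bound is $\gtrsim\rho_T$. Both bounds already hold over strictly stationary, finitely dependent processes.*

Thus, under Assumption 4, the minimax risk is of order $\varepsilon_T$ with unknown margins and $\rho_T$ with known margins. The models are nested in $a$ and $\mathbf s$, and the exponents are continuous. In the excluded cases the same rates therefore hold up to $T^{o(1)}$.

The next theorem removes the need to know $\mathbf s$, $R_0$, $a$ or $A$.

**Theorem 3.** *Under Assumptions 1, 2 and 4, with $a\ge a_0$,*
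$$E\|\hat c-c\|_1\lesssim\varepsilon_T .$$

The last theorem shows what is lost when only pairs are controlled.

**Theorem 4.** *Let $0<a<1$.*

*(i) If $s_*\ne2/(2+S)$, the minimax risk under Assumptions 1 and 3 is of order*
$$\max\{T^{-a/(2+S)},\ T^{-as_*/2}\}.$$

*(ii) Suppose that an estimator has risk $o(T^{-a/(2+S)})$ uniformly over i.i.d. samples from $\mathcal N(\mathbf s,R_0)$. Then its maximal risk under Assumption 3, with the single copula density $c\equiv1$, is $\gtrsim T^{-a/(2+S)}$.*

*The lower bounds hold over stationary processes with $\|q_{t,l}\|_1\le A|t-l|^{-a}$.*

The density $c\equiv1$ belongs to every class. By (ii), an estimator that is optimal for i.i.d. data on one isotropic class loses a power of $T$, under Assumption 3, on every smoother isotropic class. Theorem 3 therefore has no analogue for two-point coefficients.

## 6 An example

Suppose $s_i=s$ for all $i$. Then
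$$\varepsilon_T=T^{-s/\max(\gamma s+d,\ \gamma)},$$
and unknown margins cost a power of $T$ exactly when $s<1-d/\gamma$. This requires $a<1/(d-1)$, so in the isotropic case the loss comes from persistent serial dependence.

The table gives the exponent $r$ of the minimax rate $T^{-r}$ for $d=2$ and $a=1/3$.

| Model | $s=2$ | $s=1/4$ |
|---|---|---|
| Independent data, unknown margins | 1/3 | 1/10 |
| Strong mixing, known margins | 1/5 | 1/12 |
| Strong mixing, unknown margins | 1/5 | 1/16 |
| Two-point mixing, unknown margins | 1/9 | 1/30 |

## 7 Further remarks

The second term of $\varepsilon_T$ has a simple explanation when $a<1$. A regime of probability $T^{-1/\gamma}$ may be absent from the whole sample. The ranks are then displaced by this amount, and finer features of the copula density cannot be located.

Three limitations remain. We do not determine the subpolynomial factors in the cases excluded by Assumption 4. The constants in the selection rule are conservative, and we make no claim about its computational cost or its behavior in small samples. The conjecture of MTCM on asymptotic normality is not treated here.

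## Appendix

Put
$$p=\frac{\gamma}{\gamma-1}=\min(2,1+a),\qquad\tau=T^{-1/\gamma},\qquad\vartheta=\min\Big\{s_*,\frac{\gamma}{\gamma+S}\Big\}<1,$$
so that $\varepsilon_T=\tau^\vartheta$.

Let $\operatorname{top}_M(x)$ be the sum of the $M$ largest $|x_k|$. Let $\mathcal A_M(\nu)$ be the supremum of $\sum_k|\nu(R_k)|$ over at most $M$ disjoint rectangles, a norm of the kind used by Devroye and Lugosi (2001). Clearly $\mathcal A_{lM}\le l\mathcal A_M$ for integers $l$ and $M$, and $\mathcal A_M\le M^{1/\gamma}V_p$.

In Lemmas 2, 3 and 5, Assumptions 1 and 2 hold with $a\ne1$. There $\mu$ is the empirical measure of $n$ consecutive $\mathbf U_t$, relabelled $1,\dots,n$, with $T/4\le n\le T$, and $\nu=\mu-P$.

We use the following known consequence of Grothendieck's inequality (Dehling and Philipp, 1982).

**Lemma 1.** *Let $\xi'$ and $\xi''$ take values in a separable Hilbert space, with norms at most $b'$ and $b''$. If their $\sigma$-fields have strong mixing coefficient $\alpha$, then*
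$$|E\langle\xi',\xi''\rangle-\langle E\xi',E\xi''\rangle|\le10\,\alpha\,b'b''.$$

**Lemma 2.** *For fixed disjoint Borel sets $R_1,\dots,R_M$,*
$$E\sum_k|\nu(R_k)|\lesssim M^{1/\gamma}\tau,\qquad E\sum_k|\nu(R_k)|^p\lesssim L\tau^p .$$
*Moreover, $E|\nu(g)|\lesssim\tau\|g\|_\infty$ for every fixed bounded $g$.*

*Proof.* The last claim follows from the first by integrating over level sets. Let $\chi(\mathbf u)=(1_{R_k}(\mathbf u))_{k\le M}$, so that $\|\chi\|_2\le\|\chi\|_1\le1$. Lemma 1 gives
$$E\sum_k\nu(R_k)^2\lesssim n^{-1}\Big(1+\sum_{k\le n}\alpha_2(k)\Big). \tag{3}$$
This and the Cauchy–Schwarz inequality settle the case $a>1$.

Let $a<1$, and put $\varrho(x)=e^{-|x|}-1+|x|$. This function is even and convex, and $|x|-1\le\varrho(x)\le x^2/2$. Also $\varrho(6x)\le36\varrho(x)$, because $\varrho'$ is concave on $[0,\infty)$. We claim that
$$\varrho(x+y)\le\varrho(x)+\varrho(y)+\varrho'(x)\varrho'(y). \tag{4}$$
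There is equality when the arguments have the same sign. For arguments $x$ and $-y$ with $x\ge y\ge0$, the right side minus the left is
$$2\varrho(y)-e^{-x}(e^y+e^{-y}-2)\ge2\varrho(y)-\varrho'(y)^2 .$$
The last function vanishes at $0$ and has derivative $2\varrho'(1-\varrho'')\ge0$. By symmetry, (4) follows.

Let $(\mathbf U_t^*)$ be an independent copy of the process. The joint process has mixing coefficients at most $2\alpha(k)$ (Bradley, 2005, Section 5). For a finite $\Gamma\subset\mathbb Z$ and $\theta\in[1/n,1]$, set
$$\xi(\Gamma)=\sum_{t\in\Gamma\cap[1,n]}\{\chi(\mathbf U_t)-\chi(\mathbf U^*_t)\},\qquad\Psi(\Gamma)=E\sum_k\varrho(\theta\xi_k(\Gamma)).$$
The vector $(\varrho'(\theta\xi_k(\Gamma)))_k$ is symmetric in law, so it has mean zero. Its squared Euclidean norm is at most $2\theta|\Gamma|$, since $\varrho'(x)^2\le|x|$.

We use Cantor-type blocks, as in Merlevède et al. (2009). Let $m=\lceil1/\theta\rceil$, $\Gamma_0=\{1,\dots,m\}$ and $g_i=\lceil m(3/2)^i\rceil$. Let $\Gamma_{i+1}$ consist of two translates of $\Gamma_i$ separated by $g_i$ unused integers. Then $|\Gamma_i|=2^im$, and $\Gamma_i$ spans at most $5\cdot2^im$ integers.

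Put $u_i=\sup_{z\in\mathbb Z}\Psi(\Gamma_i+z)/(2^im)$. As in (3), $u_0\lesssim\theta^2m^{1-a}\lesssim\theta^p$. By (4) and Lemma 1,
$$u_{i+1}\le u_i+20\,\theta\,\alpha(g_i).$$
Since $\sum_i\alpha(g_i)\lesssim\theta^a$, we get $u_i\lesssim\theta^p$ uniformly in $i$.

Choose $i$ with $n\le2^im<2n$. Each $t\in[1,n]$ lies in exactly $2^im$ translates of $\Gamma_i$, and at most $6\cdot2^im$ translates meet $[1,n]$. Hence $\xi([1,n])$ is six times an average of vectors $\xi(\Gamma_i+z)$. Convexity gives $\Psi([1,n])\lesssim n\theta^p$. Removing the copy by Jensen's inequality and writing $\lambda=n\theta$, we obtain
$$E\sum_k\varrho(\lambda\nu(R_k))\lesssim\lambda^pn^{1-p},\qquad1\le\lambda\le n. \tag{5}$$

The first claim is trivial for $M>n$. For $M\le n$, use $|x|\le\{1+\varrho(\lambda x)\}/\lambda$ with $\lambda=M^{1/p}n^{1/\gamma}$. The second claim follows from (5) and
$$|x|^p\lesssim n^{1-p}|x|+\sum_\lambda\lambda^{-p}\varrho(\lambda x),\qquad|x|\le1,$$
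where $\lambda$ runs over the powers of two in $[1,n]$. ∎

For $\mathbf j\in\{0,\dots,L\}^d$, let $\nu_{\mathbf j}$ be the vector of masses of the dyadic cells of $(0,1]^d$ with sides $2^{-j_i}$.

**Lemma 3.** *We have $\mathcal A_M(\nu)\lesssim\sum_{\mathbf j}\operatorname{top}_M(\nu_{\mathbf j})+M/T$ and $EV_p(\nu)^p\lesssim L^{2d+1}\tau^p$.*

*Proof.* Call $\Pi=\{\mathbf u:u_i\in I\}$ a slab if $I$ is a dyadic interval of length $2^{-L}$. Slabs are among the cells above. Since $P$ has uniform margins, $(\mu+P)(\Pi)\le|\nu(\Pi)|+2^{1-L}$.

The union of the finest cells contained in a rectangle $R$ splits into dyadic cells, at most $2^d$ of each shape $\mathbf j$. The rest of $R$ is covered by at most two slabs in each direction. So $|\nu(R)|$ is at most the sum of the absolute masses of these cells, plus the sum of $(\mu+P)(R\cap\Pi)$ over these slabs.

Disjoint rectangles use different cells, and they meet a given slab in disjoint sets. Summing over $M$ rectangles gives the first claim. In the same way, Minkowski's inequality gives
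$$V_p(\nu)\lesssim\sum_{\mathbf j}\|\nu_{\mathbf j}\|_p+2^{-L/\gamma}.$$
Now apply Lemma 2. ∎

Call $\Lambda:[0,1]^d\to[0,1]^d$ a *warp* if it acts on each coordinate by a nondecreasing function.

**Lemma 4.** *For every finite signed measure $\nu$ and every warp $\Lambda$, $\|Q_J\Lambda\nu\|_1\lesssim\mathcal A_K(\nu)$. If $\Lambda^*$ is a warp with $\|\Lambda-\Lambda^*\|_\infty\le\eta h$, then*
$$\|Q_J\Lambda\nu-Q_J\Lambda^*\nu\|_1\le C_0\,\eta\,\mathcal A_{K/\eta}(\nu),$$
*where $C_0$ depends only on $d$ and the wavelet.*

*Proof.* If $I_{j,k}=[x,y]$, then
$$\phi_{j,k}=\phi_{j,k}(x)1_{[x,y]}+\int_x^y\phi'_{j,k}(v)1_{(v,y]}\,dv.$$
Thus $\phi_{J,\mathbf k}$ is a signed mixture, of bounded total weight, of indicators of rectangles in $I_{J,\mathbf k}$. The $I_{J,\mathbf k}$ split into a bounded number of disjoint families. Preimages of disjoint rectangles under a warp are disjoint rectangles. This proves the first claim.

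For the second, change one coordinate at a time, say the first, and write $b=2^{-J_1}$. We have
$$\phi_{J_1,k}(\Lambda_1u)-\phi_{J_1,k}(\Lambda_1^*u)=\int_0^1\phi'_{J_1,k}(v)\big(1\{v<\Lambda_1u\}-1\{v<\Lambda^*_1u\}\big)\,dv.$$
As a function of $u$, the bracket is plus or minus the indicator of an interval $O_v\subset\{u:|\Lambda_1u-v|\le\eta b\}$. These intervals are disjoint when $v$ runs through a progression of step $3\eta b$.

Treat the other coordinates as in the first claim. Each progression then involves boundedly many families of at most $2K/\eta$ disjoint rectangles. Since $\sum_k|\phi'_{J_1,k}|\lesssim1/b$, integration over the starting point of the progression gives a bound $\lesssim b^{-1}\cdot3\eta b\cdot\mathcal A_{2K/\eta}(\nu)$. ∎

For $\nu=\mu-P$ and no warp, the rectangles in the mixture are nonrandom. Taking expectations inside the mixture and using Lemma 2 gives
$$E\|Q_J\nu\|_1\lesssim K^{1/\gamma}\tau. \tag{6}$$

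We also need an elementary bound. If $m_l\ge0$ and $\sum_lm_l\le3$, then
$$\sum_lm_l\min(1,Mm_l)\le4\operatorname{top}_M(m), \tag{7}$$
because $Mm_l\le\operatorname{top}_M(m)$ outside the $M$ largest terms.

**Lemma 5.** *Let $\Lambda$ be the marginal map of $\mu$. There is a random variable $Z_0$ with $EZ_0\lesssim\tau^\vartheta$ such that, for all $J$,*
$$\|Q_J(\Lambda P-P)\|_1\lesssim\mathcal A_{1/h}(\nu)+Z_0 .$$

*Proof.* By duality we must bound $\int(\varphi\circ\Lambda-\varphi)c$ for $\varphi=Q_Jg$, $|g|\le1$. Changing one coordinate at a time leaves $d$ integrals
$$\iint\{f_w(\Lambda_iu)-f_w(u)\}\,c(u,w)\,du\,dw. \tag{8}$$
Here $u$ is the $i$th coordinate, $w$ collects the others, $|f_w|\lesssim1$ and $|f_w'|\lesssim1/h$.

For $b=2^{-j}$, let $\bar c$ be the average of $c$ in $u$ over the intervals $O_k=((k-1)b,kb]$, with values $\bar c_k(w)\ge0$. Uniformity of the margins gives $\int\bar c_k\,dw=1$. By (1), both $\|c-\bar c\|_1$ and $b\sum_k\int|\bar c_{k+1}-\bar c_k|\,dw$ are $\lesssim b^\vartheta$. Define
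$$Z_{i,b}=\frac1b\iint|\Lambda_iu-u|\,|c-\bar c|\,du\,dw+\sum_{0<k<1/b}|\Lambda_i(kb)-kb|\int|\bar c_{k+1}-\bar c_k|\,dw .$$
Lemma 2 gives $E|\Lambda_iu-u|\lesssim\tau$ for each $u$, so $EZ_{i,b}\lesssim\tau b^{\vartheta-1}$.

Let $b_0\in[\tau,2\tau)$ be a power of two, and set $Z_0=b_0^\vartheta+\sum_i\sum_{b_0\le b\le1}Z_{i,b}$. Since $\vartheta<1$, we have $EZ_0\lesssim\tau^\vartheta$.

Given $J$, take $b=\max(h,b_0)$. Replacing $c$ by $\bar c$ in (8) costs $\lesssim b_0^\vartheta$ if $b=b_0$, and $\lesssim Z_{i,b}$ if $b=h$. Let $\mu^i$ and $\nu^i$ be the $i$th margins, and put $e_k=\int_{kb}^{\Lambda_i(kb)}f_w$. Then
$$\int_{O_k}(f_w\circ\Lambda_i-f_w)\,du=-\int_{O_k}f_w\circ\Lambda_i\,d\nu^i+\Big\{\int_{O_k}f_w\circ\Lambda_i\,d\mu^i-\int_{\Lambda_i((k-1)b)}^{\Lambda_i(kb)}f_w\Big\}+(e_k-e_{k-1}).$$
We multiply by $\bar c_k(w)$, integrate in $w$ and sum over $k$.

For the first term, cut the $O_k$ where $\Lambda_i$ crosses a multiple of $h$. This gives at most $3/h$ intervals in all. On each, $f_w\circ\Lambda_i$ has supremum and variation $\lesssim1$. Its integral is therefore $\lesssim$ the supremum of $|\nu^i(O)|$ over subintervals $O$, uniformly in $w$. As $\int\bar c_k\,dw=1$, the contribution is $\lesssim\mathcal A_{1/h}(\nu)$.

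The term in braces is $\lesssim\sum m\min(1,m/h)$ in absolute value, the sum being over the masses $m$ of the atoms of $\mu^i$ in $O_k$. These are also atoms of $\nu^i$. By (7), the contribution is again $\lesssim\mathcal A_{1/h}(\nu)$.

Finally $e_0=e_{1/b}=0$ and $|e_k|\lesssim|\Lambda_i(kb)-kb|$. Summation by parts bounds the last contribution by a multiple of $Z_{i,b}$. ∎

**Proof of Theorem 1.** The claim for known margins follows from (1), (2) and (6), because $\rho_T^{-S/\gamma}\tau=\rho_T$.

For unknown margins, the choice of $J$ gives
$$K\asymp\varepsilon_T^{-S},\qquad h\asymp\varepsilon_T^{1/s_*},\qquad K^{1/\gamma}\tau\lesssim\varepsilon_T .$$
Let $W\ge0$ be any random variable with $EW^p\lesssim L^{2d+1}\tau^p$, and put
$$\Omega=h^{-1/\gamma}W+K^{1/\gamma}\eta^{1/p}W+K^{1/\gamma}W\,1\{L^{d+2}W>\eta h\}.$$
We claim that
$$E\Omega=O(\varepsilon_TL^{-l})\quad\text{for every fixed }l. \tag{9}$$

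For the first term, $1/h$ is smaller than $K$ by a power of $T$, since $d\ge2$. For the second, $\eta$ decreases faster than any power of $L$. For the third, Assumption 4 leaves two cases.

- If $\vartheta<\gamma/(\gamma+S)$, then $K^{1/\gamma}\tau$ is smaller than $\varepsilon_T$ by a power of $T$.
- If $\vartheta<s_*$, then $h$ exceeds $\tau$ by a power of $T$. Apply $E(W1\{W>x\})\le x^{1-p}EW^p$ with $x=\eta h/L^{d+2}$, and use $1/\eta=T^{o(1)}$.

This proves (9).

Suppose now that $W\ge V_p(\nu)$ and $W\ge\|\Lambda-\mathrm{id}\|_\infty$. Apply the second part of Lemma 4 when $W\le\eta h$, and the first part otherwise. This gives
$$\|Q_{J'}\Lambda\nu\|_1\lesssim\|Q_{J'}\nu\|_1+\Omega\qquad\text{for all }J'\le J. \tag{10}$$
By Lemma 3 we may take $W=V_p(\nu)$. Since
$$Q_J\Lambda\mu-c=Q_J\Lambda\nu+Q_J(\Lambda P-P)+(Q_Jc-c),$$
the theorem follows from (1), (2), (6), (9), (10) and Lemma 5. ∎

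**Proof of Theorem 2.** We first construct a family of processes, for use when $a<1$. Take laws $G_0$ and $G_1$ and a small $\epsilon>0$. Let $m=\lfloor(A/(2\epsilon))^{1/a}\rfloor$, and define $\pi$ by $(1-\pi)^m=1-\epsilon$, so that $\pi\le2\epsilon/m$.

For $t\in\mathbb Z$, take mutually independent $\omega_t\sim\text{Bernoulli}(\pi)$, $\mathbf X^0_t\sim G_0$ and $\mathbf X^1_t\sim G_1$. Set $\mathbf X_t=\mathbf X^1_l$ for the latest $l\in(t-m,t]$ with $\omega_l=1$. If there is none, set $\mathbf X_t=\mathbf X^0_t$.

This process is stationary, with marginal law $(1-\epsilon)G_0+\epsilon G_1$, and $\alpha(k)=0$ for $k\ge m$. Setting $\omega_l=0$ for $l\le t$ makes the future of time $t$ independent of the original past, and changes that future with probability at most $\epsilon$. Thus $\alpha(k)\le2\epsilon$ for all $k\ge1$, and Assumption 2 holds. The number $n_1$ of times $l\in(1-m,T]$ with $\omega_l=1$ satisfies
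$$En_1\le(T+m)\pi\lesssim1+T\epsilon^\gamma . \tag{11}$$

Fix a nonzero $C^\infty$ function $w$, supported in $(0,1)$, with $|w|\le1$ and $\int w=0$. Below, $\delta>0$ is a small constant.

*Known margins.* Divide the cube into $K\asymp\rho_T^{-S}$ equal boxes with sides $b_i\asymp\rho_T^{1/s_i}$. Let $w_k$ be the function $\prod_iw(u_i)$ rescaled to box $k$. For $\sigma\in\{-1,1\}^K$ and $\epsilon=\delta\rho_T$, put
$$g_\sigma=1+\tfrac12\sum_k\sigma_kw_k,\qquad c_\sigma=1-\epsilon+\epsilon g_\sigma. \tag{12}$$
These are copula densities. We have $|\nabla^N_{i,x}c_\sigma|\lesssim\epsilon\min\{1,(x/b_i)^N\}\lesssim\delta x^{s_i}$, so $c_\sigma\in\mathcal N(\mathbf s,R_0)$ for small $\delta$.

If $a\ge1$, sample independently from $c_\sigma$. Sign vectors differing in one place give Kullback–Leibler divergence $\lesssim T\epsilon^2/K\lesssim1$.

If $a<1$, use the process above with $G_0$ uniform and $G_1=g_\sigma$. Reveal all $\omega_l$ and $\mathbf X^0_l$ for $l\in(1-m,T]$, and the $\mathbf X^1_l$ for which $\omega_l=1$. These determine the sample. By (11), the divergence is $\lesssim En_1/K\lesssim1$.

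In both cases, changing one sign changes $c_\sigma$ on one box only, by an amount $\asymp\epsilon/K$ in $L_1$. Assouad's lemma (Tsybakov, 2009, ch. 2) gives maximal risk $\gtrsim\rho_T$.

*Unknown margins.* We may suppose $s_1=s_*$. Take $b\asymp\tau$ with $k_0=1/(4b)$ an integer, and define
$$v(u)=\sum_{k=k_0}^{2k_0-1}(-1)^kw(u/b-k),\qquad c(\mathbf u)=1+\delta b^{s_1}v(u_1)w(u_2),$$
$$z(\mathbf u)=4\big(1\{u_1<1/4\}-1\{u_1>3/4\}\big). \tag{13}$$
The density $c+bz$ has first marginal distribution function $x+b$ on $[1/4,3/4]$, and its other margins are uniform. Its copula density is therefore
$$c^*(\mathbf u)=1+\delta b^{s_1}v(u_1-b)w(u_2).$$
Both $c$ and $c^*$ lie in $\mathcal N(\mathbf s,R_0)$ for small $\delta$. Since $v(u-b)=-v(u)$ on $[1/4+b,1/2]$, we have $\|c-c^*\|_1\gtrsim b^{s_*}$.

If $a\ge1$, independent samples from $c$ and $c+bz$ have divergence $\lesssim Tb^2\lesssim1$.

If $a<1$, let $G_1$ and $G_1^*$ be uniform on $\{u_1>3/4\}$ and $\{u_1<1/4\}$. Take $\epsilon=b$ and $G_0=(c-bG_1)/(1-b)$. The processes built from $(G_0,G_1)$ and $(G_0,G_1^*)$ have marginal densities $c$ and $c+bz$. With common $\omega_t$ and $\mathbf X_t^0$, their samples coincide when $n_1=0$. By (11), this event has probability bounded away from zero.

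In both cases the total variation distance between the two sample laws stays away from one. Le Cam's two-point bound gives maximal risk $\gtrsim\tau^{s_*}$. ∎

**Proof of Theorem 3.** Write $\nu'=\mu'-P$ and $\nu''=\mu''-P$. The mixing coefficient between the two blocks is $\lesssim T^{-a}\le\tau$. Let $E^\circ$ denote expectation when the blocks keep their own laws but are independent.

Say that a seminorm on a finite-dimensional space is of $L_1$ type if it is an integral of absolute values of linear forms. For such a seminorm, $e^{-\|x-y\|}$ is a positive definite kernel (Schoenberg, 1938). It is therefore the inner product of unit vectors depending on $x$ and on $y$. Lemma 1 gives
$$E\big(1_{G'}1_{G''}e^{-\|\xi'-\xi''\|}\big)\le E^\circ\big(1_{G'}1_{G''}e^{-\|\xi'-\xi''\|}\big)+O(\tau) \tag{14}$$
whenever the event $G'$ and the vector $\xi'$ depend on the first block, and $G''$ and $\xi''$ on the second.

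*Step 1: the crude noise estimate.* We show that there is a random variable $Z_1$, with $EZ_1\lesssim L^{d+2}\tau$, such that
$$\mathcal A_M(\nu')+\mathcal A_M(\nu'')+M/T\lesssim B_M/L+Z_1 \tag{15}$$
for all powers of two $M\le4^L$.

Let $\zeta_k$ be independent, equal to $\pm1$ with probability $1/(2M)$ each and to $0$ otherwise. Put $|x|_M=M\,E|\sum_k\zeta_kx_k|$. Averages of this kind were studied by Kwapień and Schütt (1985). We need only
$$e^{-1}\operatorname{top}_M(x)\le|x|_M\le M^{1-1/q}\|x\|_q,\qquad1\le q\le2. \tag{16}$$
For the left inequality, restrict the sum to the $M$ largest coordinates by Jensen's inequality, and keep the event that exactly one of their $\zeta_k$ is nonzero. For the right one, average over the signs to get
$$E\Big|\sum\zeta_kx_k\Big|\le E\Big(\sum|\zeta_k||x_k|^q\Big)^{1/q}\le M^{-1/q}\|x\|_q.$$

Define $\|\nu\|_{(M)}=(L+1)^{-d}\sum_{\mathbf j}|\nu_{\mathbf j}|_M$. This is a seminorm of $L_1$ type in the masses of the finest cells, and it is at most their $\ell_1$ norm. By (16) and Lemma 3,
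$$\|\nu'-\nu''\|_{(M)}\le L^{-d-2}B_M,\qquad\mathcal A_M(\nu)\lesssim L^d\|\nu\|_{(M)}+M/T\quad(\nu=\nu',\nu''). \tag{17}$$

For a power of two $r\in[\tau,2]$, let
$$G_{M,r}=\big\{r<\|\nu'\|_{(M)}\le2r,\ \ \|\nu'-\nu''\|_{(M)}\le r/(2L)\big\}.$$
Fix a first block with $\|\nu'\|_{(M)}>r$. A norming functional for $\nu'$ is a step function $g$ with $|g|\le1$, and $\|\nu'-\nu''\|_{(M)}\ge r-|\nu''(g)|$. For independent blocks, Lemma 2 shows that $|\nu''(g)|>r/2$ has probability $\lesssim\tau/r$.

Apply (14) to the seminorm $(2L/r)\|\cdot\|_{(M)}$, with $G'=\{r<\|\nu'\|_{(M)}\le2r\}$. On $G_{M,r}$ the kernel is at least $e^{-1}$, so
$$\Pr(G_{M,r})\lesssim e^{-L}+\tau/r+\tau\lesssim\tau/r .$$
On the other hand, we always have
$$\|\nu'\|_{(M)}\le4L\|\nu'-\nu''\|_{(M)}+2\tau+\sum_r2r1_{G_{M,r}} .$$
The triangle inequality gives a similar bound for $\nu''$. Together with (17), this proves (15) with $Z_1=L^d(\tau+\sum_{M,r}r1_{G_{M,r}})$.

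*Step 2: the sharp noise estimate.* Let $\bar\Lambda'_i(u)=\Lambda'_i(\lceil2^Lu\rceil2^{-L})$, and define $\bar\Lambda''$ likewise. If $\mathbf u$ lies in a slab $\Pi$ of direction $i$, then $|\bar\Lambda_i'u_i-\Lambda_i'u_i|\le\mu'(\Pi)$. Use duality, the bounds on $Q_Jg$, and (7) for the slab masses of $\mu'+\mu''+P$. For $\nu=\nu'$ and $\nu=\nu''$ this gives
$$\|Q_J\Lambda'\nu-Q_J\bar\Lambda'\nu\|_1\lesssim\mathcal A_{1/h}(\nu')+\mathcal A_{1/h}(\nu'')+\frac1{hT}\lesssim B_{1/h}/L+Z_1. \tag{18}$$

For a given $J$, put
$$Y'=Q_J\bar\Lambda'\nu',\qquad Y''=Q_J\bar\Lambda''\nu'',$$
$$H=C_0\eta\,\mathcal A_{K/\eta}(\nu''),\qquad\Delta=e(L+1)^d\|\nu'-\nu''\|_{(1)} .$$
An interval $(0,k2^{-L}]$ is a union of dyadic intervals of different lengths, so $\|\bar\Lambda'-\bar\Lambda''\|_\infty\le\Delta$ by (16). Lemma 4 therefore shows that
$$\Delta\le\eta h\quad\Longrightarrow\quad\|Y''-Q_J\bar\Lambda'\nu''\|_1\le H. \tag{19}$$

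The norm $\|Y'\|_1$ is bounded by a constant. For each power of two $r$ between $\tau$ and this constant, define
$$G'=\{r<\|Y'\|_1\le2r\},\qquad G''=\{H\le r/4\},$$
$$G_{J,r}^*=G'\cap G''\cap\{\|Y'-Y''\|_1\le2r/\kappa,\ \Delta\le\eta h/L\},$$
$$\Xi=1_{G'}1_{G''}\exp\Big(-\frac{2\log(1/\tau)}{r}\|Y'-Y''\|_1-\frac{L\Delta}{\eta h}\Big).$$
The variable $\Xi$ has the form in (14), with $\xi'=(Y',\nu')$ and $\xi''=(Y'',\nu'')$. On $G^*_{J,r}$ we have $\Xi\ge e^{-1}\tau^{4/\kappa}$.

We now bound $E^\circ\Xi$. If $\Delta>\eta h$, then $\Xi\le e^{-L}\le\tau$. Otherwise, on $G'\cap G''$, (19) gives
$$\|Y'-Y''\|_1\ge\tfrac34r-|\nu''(g)|,\qquad g=(Q_J\operatorname{sgn}Y')\circ\bar\Lambda' .$$
Hence $\Xi\le\tau$ unless $|\nu''(g)|>r/4$. The function $g$ satisfies $|g|\lesssim1$ and depends only on the first block. Lemma 2 thus gives $E^\circ\Xi\lesssim\tau/r$, and (14) gives
$$\Pr(G^*_{J,r})\lesssim\tau^{1-4/\kappa}/r .$$

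Set $Z_2=2\tau+\sum_{J,r}2r1_{G^*_{J,r}}$. Since $\gamma\le2/a_0$ and $S>2/N$, we have $\kappa>4(1+\gamma/S)$, and therefore $1-4/\kappa>\vartheta$. It follows that
$$EZ_2\lesssim L^{d+1}\tau^{1-4/\kappa}\lesssim\varepsilon_T .$$

Suppose $B_1\le\eta h$. By (17), $\Delta\le\eta h/L$ for large $T$. The definition of $G^*_{J,r}$ then gives
$$\|Y'\|_1\le\kappa\|Y'-Y''\|_1+8H+Z_2 .$$
Combining this with (15), (18) and (19),
$$\|Q_J\Lambda'\nu'\|_1-\kappa D_J\lesssim(B_{1/h}+\eta B_{K/\eta})/L+Z_1+Z_2 .$$
If instead $B_1>\eta h$, Lemma 4 and (15) give $\|Q_J\Lambda'\nu'\|_1\lesssim B_K/L+Z_1$.

In both cases add the bound of Lemma 5, using (15) and $1/h\le K$. For large $T$ the factor $1/L$ absorbs the constants. We obtain
$$\|\tilde c_J-Q_Jc\|_1\le\hat\sigma_J+Z\quad\text{for all }J,\qquad EZ\lesssim\varepsilon_T, \tag{20}$$
where $Z$ is a constant multiple of $Z_0+Z_1+Z_2$.

*Step 3: selection.* By (20), the monotonicity of $\hat\sigma$, and the identity $Q_{J'}c-Q_{J'\wedge J}c=Q_{J'}(c-Q_Jc)$,
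$$\operatorname{crit}(J)\lesssim\|c-Q_Jc\|_1+\hat\sigma_J+Z .$$
Passing through $\tilde c_{\hat J\wedge J}$ gives
$$\|\tilde c_{\hat J}-\tilde c_J\|_1\le\operatorname{crit}(J)+\operatorname{crit}(\hat J)\le2\operatorname{crit}(J).$$
Hence, for every $J$,
$$E\|\hat c-c\|_1\lesssim\|c-Q_Jc\|_1+E\hat\sigma_J+\varepsilon_T. \tag{21}$$

Take $J$ as in the first part of Theorem 1. Then $K\lesssim T\varepsilon_T^\gamma$, so $K/\eta\le T$. Let $W=V_p(\nu')+V_p(\nu'')+\tau$. For $M\le T$ we have $B_M\le L^{d+2}M^{1/\gamma}W$. Moreover, (10) applies to $\Lambda'$ with both $\nu'$ and $\nu''$. Therefore
$$\hat\sigma_J\lesssim\sum_{J'\le J}\big(\|Q_{J'}\nu'\|_1+\|Q_{J'}\nu''\|_1\big)+L^{d+2}\Omega .$$
Since $\sum_{J'\le J}K_{J'}^{1/\gamma}\lesssim K^{1/\gamma}$, the bounds (6) and (9) give $E\hat\sigma_J\lesssim\varepsilon_T$. Now (1) and (21) complete the proof. ∎

**Proof of Theorem 4.** Under Assumption 3, inequality (3) gives the conclusions of Lemma 2 with $p=\gamma=2$ and $\tau=T^{-a/2}$. Lemmas 3 to 5 and the proof of Theorem 1 use the serial dependence only through those conclusions. Of $\tau$ they use only that it is a negative power of $T$ with $\tau\ge T^{-1/\gamma}$. They therefore give the upper bound in (i).

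For the lower bounds we let a dependent process imitate another marginal law, in the spirit of Adams and Nobel (1998). Let $(f_\sigma)$ be a finite family of densities with average $f$. Let $(\sigma_t)$ be a stationary chain that is redrawn uniformly with probability $1/T$ at each step. Given the chain, draw the $\mathbf X_t$ independently from $f_{\sigma_t}$. The marginal density is $f$, and for $t\ne l$,
$$q_{t,l}=(1-1/T)^{|t-l|}\,\bar q,\qquad\bar q=\operatorname{ave}_\sigma\,(f_\sigma-f)\otimes(f_\sigma-f).$$
Since $e^{-x}\le x^{-a}$, the condition $\|\bar q\|_1\le AT^{-a}$ implies $\|q_{t,l}\|_1\le A|t-l|^{-a}$.

With probability at least $e^{-1}$ the chain is not redrawn during the sample. Write $c[f]$ for the copula density of $f$, and $E_\sigma$ for expectation under i.i.d. sampling from $f_\sigma$. Every estimator $\check c$ then satisfies
$$e\,E\|\check c-c[f]\|_1+\operatorname{ave}_\sigma E_\sigma\|\check c-c[f_\sigma]\|_1\ge\operatorname{ave}_\sigma\|c[f_\sigma]-c[f]\|_1. \tag{22}$$

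First take the family $c_\sigma$ of (12), with $\rho_T$ replaced by $T^{-a/(2+S)}$. Then $f\equiv1$ and $\|\bar q\|_1\le\epsilon^2/K\lesssim\delta^2T^{-a}$, which is admissible for small $\delta$. The right side of (22) is $\gtrsim T^{-a/(2+S)}$. This proves (ii) and the first lower bound in (i).

Next take the two densities $c\pm bz$ of (13), with $b$ a small multiple of $T^{-a/2}$. Then $\|\bar q\|_1=4b^2\le AT^{-a}$. Their copula densities are obtained from $c$ by shifting $v$ by $\pm b$, so the right side of (22) is $\gtrsim T^{-as_*/2}$. ∎
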